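# Conditional Bures Metric for Gaussian Classes: Exact Identifiability and Worst-Case Sharp Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Kernel Bures (CKB) metric of Luo and Ren is used to align class-conditional distributions across domains. Its identifiability theorem assumes that the kernel features are Gaussian in the RKHS, which for the admitted kernels holds only for constant data. We study the population metric under assumptions on the source alone, with an arbitrary target. For a source with finitely many nondegenerate Gaussian classes, zero CKB distance determines the target up to relabeling if and only if no class density is bounded by a multiple of another. The same criterion holds for non-atomic softmax sources with finitely many classes whose statistic has convex support. For identifiable Gaussian sources with $K$ classes and the Gaussian kernel, CKB distance $\delta$ implies a class-wise error of at most $\exp(-c\log^{\kappa}(1/\delta))$ with $\kappa=2^{1-K}$. This exponent is optimal in the worst case for every $K\ge2$. It improves to exactly $1/2$ for a common covariance, and a Hölder bound holds exactly when the covariances are pairwise incomparable.

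## 1. Introduction

Unsupervised Domain Adaptation (UDA) transfers a predictor from a labeled source domain to an unlabeled target domain. Matching the feature marginals can mix up the classes, so many methods try to match the conditional distributions $P_{X|Y}$ [17]. For this purpose, Luo and Ren [1] introduced the CKB metric, which is the Bures distance between conditional covariance operators. Their main theorem states that
$$d_{\rm CKB}=0\ \Longrightarrow\ P^s_{X|Y}=P^t_{X|Y},$$
provided that the kernel is $c_0$-universal, a splitting condition holds, and $(\phi(X),\psi(Y))$ is Gaussian in the RKHS.

The last assumption is very restrictive. A $c_0$-universal kernel is bounded, and a bounded Gaussian variable is constant. Hence $f(X)$ is constant for every $f$ in the RKHS, and so is $X$. The assumption cannot simply be deleted either, because permuting the labels does not change the operator. The best possible conclusion is therefore equality up to relabeling. Since training never reaches zero loss, one also needs to know what a small CKB distance implies.

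In this paper, we answer both questions for finitely many Gaussian classes. Nothing is assumed about the target, which may be non-Gaussian and may have any number of labels. The contributions are as follows.

- **An exact criterion.** For finitely many nondegenerate Gaussian classes, CKB identifies the source up to relabeling if and only if no class dominates another. This also holds for non-atomic softmax sources with finitely many classes and convex support (Theorem 1).
- **A stability theorem.** For identifiable Gaussian classes and the Gaussian kernel, we bound the class-wise error in terms of the CKB distance. The exponent is read off from the Loewner order of the covariances, and its worst-case value is optimal for every $K$ (Theorem 3).
- **A complement for continuous labels.** Non-atomic softmax sources with arbitrary labels are identified under a full-support condition and a tail condition (Theorem 2).

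## 2. Related Work

**Conditional Discrepancies.** CKB extends the kernel Bures metric of Zhang et al. [2]. The later Conditional Operator Discrepancy [3] adds a conditional mean term, but its identifiability statement keeps the RKHS Gaussian assumption. Discrepancies built from conditional mean embeddings [16] compare the two domains label by label. They use information that CKB does not contain.

**Mixtures Observed in Pairs.** We reduce the problem to recovering a mixture from two conditionally independent observations. Vandermeulen and Scott [5] show that pairs suffice for jointly irreducible components, and Ritchie et al. [6] give consistent estimators. Joint irreducibility means that no combination of the components with a negative coefficient is a probability measure. It already fails for $\mathcal N(-1,1),\mathcal N(0,1),\mathcal N(1,1)$, which Theorem 1 covers. The interplay between orthogonality and nonnegativity, and the rotations in our counterexamples, come from symmetric nonnegative matrix factorization [7, 8]. Exponents produced by repeated squaring are familiar from error bounds for linear matrix inequalities [13], and our extremal example borrows that device.

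**Rigidity of Exchangeable Sequences.** Zheng and Zhou [10] proved a conjecture of Newman [9]: an infinite exchangeable sequence with a jointly Gaussian pair is Gaussian. They use Hardy's uncertainty principle, which also appears in the study of positive, positive definite functions [12]. Newman [11] studies rigidity more generally, including exponential mixtures whose statistic has rich support. Theorem 2 uses the same Hardy argument and may overlap with [11], so we claim no priority for it. Our main results are Theorems 1 and 3, which to our knowledge are new.

## 3. Identifiability for Conditional Distribution

We first fix notation, then describe the zero set of the metric, and finally analyze its stability. Proofs are in the supplementary material.

### 3.1. Preliminary

**Conditional Covariance Operators.** Features lie in $\mathbb R^d$. Labels lie in standard Borel spaces, which may differ between domains. The kernel $k$ is $c_0$-universal: it is bounded and continuous, and its RKHS $\mathcal H$ is a dense subspace of $C_0(\mathbb R^d)$. Write $\phi(x)=k(x,\cdot)$, $Q_y=P_{X|Y=y}$ and $\mu(Q)=\int\phi\,dQ$. The conditional covariance operator is
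$$\mathbf R=\mathbb E_Y\big[{\rm Cov}(\phi(X)\mid Y)\big].$$
This is the operator of [1] whenever the label RKHS plus constants is dense in $L^2(P_Y)$ [4], as it is for a Gaussian label kernel. The CKB metric is
$$d^2_{\rm CKB}={\rm tr}\Big(\mathbf R^s+\mathbf R^t-2\big((\mathbf R^s)^{1/2}\mathbf R^t(\mathbf R^s)^{1/2}\big)^{1/2}\Big).$$
It vanishes exactly when $\mathbf R^s=\mathbf R^t$. If $k(x,x)\le1$, then
$$\tfrac12\|\mathbf R^s-\mathbf R^t\|_1\le d_{\rm CKB}\le\|\mathbf R^s-\mathbf R^t\|_1^{1/2},\tag{1}$$
by the Procrustes formula for the Bures distance [14] and the Powers–Størmer inequality [15].

**Source Models.** A *Gaussian source* has $K\ge2$ classes with probabilities $\pi_j>0$ and distinct conditionals $Q_j=\mathcal N(m_j,\Sigma_j)$, where $\Sigma_j\succ0$.

A *softmax source* has conditionals
$$Q_y(dx)=\frac{e^{\theta(y)\cdot T(x)}}{Z(\theta(y))}\,\nu(dx),\qquad Z(\theta)=\int e^{\theta\cdot T}d\nu.$$
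Here $\nu$ is non-atomic, $T:\mathbb R^d\to\mathbb R^p$ is measurable, and $Z(\theta(y))<\infty$. Its label posterior is thus a softmax of affine functions of $T(x)$. We denote the support of $T(X)$ by $\mathcal S$.

### 3.2. Zero Set of the Conditional Kernel Bures Metric

**Definition 1.** Two domains are *equal up to relabeling* if the random measures $Q^s_{Y^s}$ and $Q^t_{Y^t}$ have the same law. A source is *identified* if every target with $d_{\rm CKB}=0$ equals it up to relabeling. A measure $Q$ is *dominated* by $Q'$ if $Q\le CQ'$ for some finite $C$.

When both domains have $K$ classes with distinct conditionals, a relabeling is a permutation that preserves the conditionals and the class probabilities.

Let $\Pi=\mathbb E[Q_Y\otimes Q_Y]$ be the law of two features drawn with the same label. Then
$$\mathbf R=\tfrac12\int\big(\phi(x)-\phi(x')\big)^{\otimes2}\,\Pi(dx,dx').\tag{2}$$

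**Proposition 1.** *If the source conditionals are non-atomic, then $d_{\rm CKB}=0$ if and only if $\Pi^s=\Pi^t$.*

For such sources, identification therefore does not depend on the kernel. There is one general obstruction to it.

**Proposition 2.** *Let $Q,Q'$ be the source conditionals at two independent labels. If, with positive probability, $Q\ne Q'$ and $Q$ is dominated by $Q'$, then the source is not identified.*

For the following two models it is the only obstruction.

**Theorem 1.** *Let $k$ be $c_0$-universal. Let the source be either*

*(a) a Gaussian source, or*

*(b) a softmax source with convex $\mathcal S$ and finitely many classes, which have positive probabilities and distinct conditionals.*

*Then the source is identified if and only if no class is dominated by another.*

*In case (a), $Q_j$ is dominated by $Q_l$ exactly when*
$$\Sigma_j\preceq\Sigma_l\quad\text{and}\quad m_j-m_l\in{\rm range}(\Sigma_l-\Sigma_j).\tag{3}$$
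*In case (b), this happens exactly when $\sup_{u\in\mathcal S}(\theta_j-\theta_l)\cdot u<\infty$.*

**Remark 1.** Gaussian classes with a common covariance are always identified, however much they overlap. In contrast, if $\Sigma_l-\Sigma_j\succ0$ for a single pair, identification fails, however far apart the means are.

### 3.3. Continuous Labels

**Theorem 2.** *Let $k$ be $c_0$-universal. Consider a softmax source with any label space, such that $\mathcal S=\mathbb R^p$ and, for some constant $C$,*
$$M(u):=\mathbb E_s\big[e^{\theta(Y)\cdot u}/Z(\theta(Y))^2\big]\le Ce^{C|u|^2}\qquad(u\in\mathbb R^p).\tag{4}$$
*Then the source is identified.*

**Remark 2.** Condition (4) holds if $\theta$ is bounded. It also holds for $Q_y=\mathcal N(m(y),\Sigma)$ with arbitrary $m$. To see this, take $T(x)=x$ and $\nu=\mathcal N(0,\Sigma)$, so that the integrand is at most $e^{u^\top\Sigma^{-1}u/4}$. With Proposition 2, it follows that a source with nondegenerate Gaussian conditionals on the real line is identified if and only if its conditional variance is almost surely constant.

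### 3.4. Stability Analysis

In this section $k(x,x')=\exp(-|x-x'|^2/\sigma^2)$, as in the implementation of [1]. We measure the class-wise error by the mean MMD under the best coupling of the labels:
$$\mathcal W=\inf_{(Y^s,Y^t)}\mathbb E\,\big\|\mu(Q^s_{Y^s})-\mu(Q^t_{Y^t})\big\|_{\mathcal H}.$$
For a fixed source, let $\omega(\delta)$ be the supremum of $\mathcal W$ over all targets with $d_{\rm CKB}\le\delta$.

For a Gaussian source, let $N$ be the number of distinct matrices in the set
$$\{\Sigma_l:\ \Sigma_j\preceq\Sigma_l\text{ for some }j\ne l\}.$$
Thus $N=0$ means that the covariances are pairwise incomparable, and a common covariance gives $N=1$. We always have $N\le K-1$, because a minimal covariance is counted only if two classes share it.

**Theorem 3.** *Consider a Gaussian source in which no class is dominated by another, and use the Gaussian kernel. Put $L=\log(1/\delta)$. The following hold for all sufficiently small $\delta$, with constants depending only on the source and $\sigma$.*

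*(i) $\omega(\delta)\le\exp\big(-cL^{2^{-N}}\big)$.*

*(ii) $\omega(\delta)\ge c\delta^2$. If $N\ge1$, then $\omega(\delta)\ge\exp(-C\sqrt L)$.*

*(iii) For every $K\ge2$, some such source on $\mathbb R^{K-1}$ has $N=K-1$ and $\omega(\delta)\ge\exp\big(-CL^{2^{1-K}}\big)$.*

*The lower bounds are attained by targets with $K$ classes.*

Theorems 1 and 3 give the following picture for Gaussian sources.

| Source | Order of $\log(1/\omega(\delta))$ as $\delta\to0$ |
|---|---|
| Pairwise incomparable covariances | $L$ (Hölder stability) |
| No domination and $N=1$, e.g. a common covariance | $L^{1/2}$ |
| No domination, worst case with $K$ classes | $L^{2^{1-K}}$ |
| Some class dominated | bounded (not identified) |

## 4. Unsupervised Domain Adaptation

The literal conclusion of [1] is recovered once the names of the classes are fixed.

**Corollary 1.** *Suppose that the source is identified, $d_{\rm CKB}=0$, and the domains share a label space. If one measurable rule $r$ satisfies $r(Q_Y)=Y$ almost surely in both domains, then $P^s_{XY}=P^t_{XY}$.*

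Indeed, both joint laws equal $\mathbb E[Q_Y\otimes\delta_{r(Q_Y)}]$. Such a rule exists if some fixed classifier gives a strict plurality of each class its correct label in both domains.

The permutation is also trivial if both domains have $K$ classes, the source conditionals are distinct, and the class probabilities agree across domains and are pairwise different. Agreement of the class probabilities is what the MMD term of the CKB+MMD objective in [1] aims at.

These statements concern the unregularized population metric and the labels that enter it. If pseudo labels are used, they describe the pseudo-labeled target.

## 5. Conclusion

For finitely many nondegenerate Gaussian classes, the CKB metric identifies the conditional distributions up to relabeling exactly when no class dominates another. With the Gaussian kernel, the worst-case stability exponent is $2^{1-K}$. We have not determined the exponent of every individual source with $N\ge2$, and we give no rate for continuous labels.

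# Supplementary Material

We write $a^+$ and $a^-$ for the positive and negative parts of $a$.

## A. Proofs of the Propositions

**Proof of Proposition 1.** One direction follows from (2). For the other, let $P_{XX}$ be the law of $(X,X)$. Then
$$\langle f,\mathbf Rg\rangle=\int f(x)g(x')\,d(P_{XX}-\Pi).$$
Since $\mathcal H$ is dense in $C_0$, the equality $\mathbf R^s=\mathbf R^t$ gives $P^s_{XX}-\Pi^s=P^t_{XX}-\Pi^t$. Hence $\Pi^s$ and $\Pi^t$ agree off the diagonal. By non-atomicity, $\Pi^s$ has mass one there. So does $\Pi^t$, and the two measures coincide. ∎

**Proof of Proposition 2.** The Borel sets are generated by a countable algebra. So there are an integer $n\ge2$ and a Borel set $D$ such that
$$E=\{Q\le nQ',\ Q(D)>Q'(D)\}$$
has positive probability. Choose $a>b>0$ with $a^2+b^2=1$ and $a=nb$.

Generate a target conditional by first drawing $(Q,Q')$. Off $E$, select $Q$ or $Q'$ with equal probabilities. On $E$, select
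$$\frac{aQ+bQ'}{a+b}\ \text{ with probability }\frac{(a+b)^2}2,\qquad\frac{aQ'-bQ}{a-b}\ \text{ with probability }\frac{(a-b)^2}2.$$
Both are probability measures. Since $(aQ+bQ')^{\otimes2}+(aQ'-bQ)^{\otimes2}=Q^{\otimes2}+Q'^{\otimes2}$, we have $\Pi^t=\Pi^s$, and so $d_{\rm CKB}=0$.

Condition on $(Q,Q')\in E$ and put $h=(Q(D)-Q'(D))/2>0$. Compared with a fair choice between $Q$ and $Q'$, the mass assigned to $D$ keeps its mean and variance. Its third central moment changes from $0$ to
$$\frac{h^3}2\Big[\frac{(a-b)^3}{a+b}-\frac{(a+b)^3}{a-b}\Big]<0.$$
Thus $\mathbb E[Q_Y(D)^3]$ differs between the domains. ∎

## B. Proof of Theorem 1

Necessity is Proposition 2. The description of domination in case (b) is immediate.

**Case (a).** The log-ratio of the densities of $Q_j$ and $Q_l$ is a quadratic polynomial. It is bounded above exactly when $\Sigma_j^{-1}-\Sigma_l^{-1}\succeq0$ and $\Sigma_j^{-1}m_j-\Sigma_l^{-1}m_l$ is orthogonal to the kernel of this matrix. The substitution $w=\Sigma_j^{-1}v=\Sigma_l^{-1}v$ maps that kernel onto $\ker(\Sigma_l-\Sigma_j)$. It turns the orthogonality into $w\cdot(m_j-m_l)=0$, which proves (3).

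For sufficiency, Proposition 1 lets us take the Gaussian kernel. Theorem 3(i), proved independently in Section D, gives $\mathcal W=0$ whenever $d_{\rm CKB}=0$. Since $\mu$ is injective, the source is identified.

Case (b) and Theorem 2 both use the following lemma.

**Lemma 1.** *Consider a softmax source with $M$ finite everywhere, and let $\Pi^t=\Pi^s$. Put $e_u(y)=e^{\theta(y)\cdot u}/Z(\theta(y))$. There is a linear isometry $U$ from the closed span of $\{e_u:u\in\mathcal S\}$ in $L^2(P^s_Y)$ into $L^2(P^t_Y)$ such that $Ue_u\ge0$ for $u\in\mathcal S$. For every Borel set $D$ on which $T$ is bounded,*
$$Q^t_\cdot(D)=\int_DUe_{T(x)}\,\nu(dx).\tag{5}$$

*Proof.* Such sets have finite $\nu$-measure, and $Q^s_\cdot(D)=\int_De_{T(x)}\nu(dx)$. In either domain, the inner product of $Q_\cdot(D)$ and $Q_\cdot(D')$ is $\Pi(D\times D')$. Hence $Q^s_\cdot(D)\mapsto Q^t_\cdot(D)$ extends to an isometry $U$.

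The map $u\mapsto e_u$ is continuous in $L^2$. For $u\in\mathcal S$ and $D_n=\{|T-u|<1/n\}$, we therefore have $Q^s_\cdot(D_n)/\nu(D_n)\to e_u$. So $e_u$ lies in the domain of $U$, and $Ue_u$ is a limit of nonnegative functions. Applying $U$ to the integral gives (5). ∎

**Case (b).** Call a sequence $u_n\in\mathcal S$ *decisive* if $(\theta_a-\theta_b)\cdot u_n\to\pm\infty$ for all $a\ne b$. Such a sequence ranks the classes. We claim that for any $l\ne j$, some decisive sequence ranks $l$ above $j$.

By non-domination, we can start with $(\theta_l-\theta_j)\cdot u_n\to+\infty$. Pass to a subsequence on which every difference has a limit in $[-\infty,\infty]$. Suppose that $w=\theta_a-\theta_b$ has a finite limit. Choose $v_m\in\mathcal S$ with $w\cdot v_m\to\infty$, and replace $u_n$ by $(u_n+v_{m(n)})/2\in\mathcal S$. If $m(n)\to\infty$ slowly enough, all previously infinite limits are preserved and $w$ now diverges. Finitely many repetitions prove the claim.

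In particular, the functions $f_j(u)=\sqrt{\pi_j}\,e^{\theta_j\cdot u}/Z(\theta_j)$ are linearly independent on $\mathcal S$. Hence the $e_u$ span $L^2(P^s_Y)$.

Now let $d_{\rm CKB}=0$. By Proposition 1 and Lemma 1, the variables $\xi_j=U(\mathbf 1_{\{j\}}/\sqrt{\pi_j})$ are orthonormal, and $\sum_j\xi_jf_j(u)\ge0$ almost surely for each $u\in\mathcal S$. Thus, for any decisive sequence, the highest-ranked nonzero coordinate of $\xi$ is almost surely positive.

Number the classes from the top of one such ranking. Suppose inductively that $\xi_i\xi_l=0$ almost surely whenever $i<j$ and $l\ne i$. Then $\xi_j\ge0$. Let
$$J=\{l\ne j:\ \mathbb P(\xi_j\xi_l\ne0)>0\}.$$
If $J\ne\emptyset$, take a decisive sequence that ranks some member of $J$ above $j$, and let $l$ be the highest-ranked member of $J$. On $\{\xi_j>0\}$, all nonzero coordinates lie in $J\cup\{j\}$, so $\xi_l\ge0$ there. This gives $\mathbb E\xi_j\xi_l>0$, a contradiction.

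Hence almost surely at most one coordinate is nonzero. By (5), applied to a countable determining family of sets, $Q^t_y=\sum_j\xi_j(y)\sqrt{\pi_j}\,Q_j$. On $\{\xi_j\ne0\}$, total mass one forces $\xi_j=\pi_j^{-1/2}$ and $Q^t_y=Q_j$. This event has probability $\pi_j$ because $\mathbb E\xi_j^2=1$. ∎

## C. Proof of Theorem 2

Let $d_{\rm CKB}=0$, so that Lemma 1 applies. The map $z\mapsto e_z$ is entire from $\mathbb C^p$ to the complexified $L^2$ space. By the identity theorem, its values lie in the complexified domain of $U$. Thus $g_z=Ue_z$ is entire in $z$, and
$$g_{\bar z}=\overline{g_z},\qquad\mathbb E[g_zg_w]=M(z+w),\qquad g_u\ge0\quad(u\in\mathbb R^p).$$

Fix $u,v\in\mathbb R^p$ and an event $B$ of target labels. Define the entire function
$$F_B(\tau)=\mathbb E[\mathbf 1_B\,g_{u+\tau v}\,g_{u-\tau v}].$$
For real $\tau$ we have $F_B,F_{B^c}\ge0$ and $F_B+F_{B^c}=M(2u)$. So $F_B$ is bounded on $\mathbb R$. Cauchy–Schwarz and (4) give $|F_B(\tau)|\le C_1e^{C_1({\rm Re}\,\tau)^2}$.

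Hardy's argument now shows that $F_B$ is constant. For $\eta>0$, consider $F_B(\tau)e^{i\eta\tau^2}$ in the first quadrant. It is bounded by $C_1$ where $2\eta\,{\rm Im}\,\tau\ge C_1{\rm Re}\,\tau$. The remaining sector has opening less than $\pi/2$. There the Phragmén–Lindelöf principle gives the bound $\max(C_1,M(2u))$. Letting $\eta\to0$ bounds $F_B$ in the quadrant. Since $F_B$ is even and real on $\mathbb R$, it is bounded everywhere, and Liouville's theorem applies.

As $B$ is arbitrary, $F_B(1)=F_B(0)$ yields
$$g_{u+v}\,g_{u-v}=g_u^2\quad\text{almost surely.}\tag{6}$$

The Taylor series of $g_z$ converges absolutely in $L^2$ on every polydisc. It therefore defines a version $g(y,z)$ that is entire in $z$ for almost every $y$. By continuity, for almost every $y$, nonnegativity and (6) hold for all real $u,v$ simultaneously.

By (5), $Q^t_y(dx)=g(y,T(x))\nu(dx)$, so $g(y,\cdot)$ is not identically zero. By (6), it then has no real zero, and its logarithm is continuous and midpoint-affine. Hence
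$$g(y,u)=e^{\vartheta(y)\cdot u}/Z(\vartheta(y))$$
for some measurable $\vartheta$. Finally,
$$\mathbb E_t\big[e^{\vartheta\cdot u}/Z(\vartheta)^2\big]=\mathbb E[g_ug_0]=M(u).$$
Uniqueness of Laplace transforms shows that $\vartheta(Y^t)$ and $\theta(Y^s)$ have the same law. ∎

## D. Proof of Theorem 3(i)

The constants $c,C>0$ depend only on the source and $\sigma$. They may change from line to line, and they change only finitely often. Fix a target with $d_{\rm CKB}\le\delta$, and write $\mu_y=\mu(Q_y)$.

### D.1. Recovering the second moment of the embeddings

Let $\mathbf S=\mathbb E[\mu_Y\otimes\mu_Y]$. We first prove
$$\|\mathbf S^s-\mathbf S^t\|_{\rm HS}+|{\rm tr}\,\mathbf S^s-{\rm tr}\,\mathbf S^t|\le C\delta^c.\tag{7}$$
The trace term follows from (1), since ${\rm tr}\,\mathbf S=1-{\rm tr}\,\mathbf R$.

Embed $\mathcal H$ isometrically in $L^2(w)$, where $w=\mathcal N(0,2\sigma^{-2}I)$, by sending $\phi(x)$ to $\zeta\mapsto e^{i\zeta\cdot x}$. Let $\varphi$ and $\varphi_y$ be the characteristic functions of $P_X$ and $Q_y$, and put $h(\zeta)=\mathbb E|\varphi_Y(\zeta)|^2$. Then $\mathbf R$ has integral kernel
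$$\varphi(\zeta-\zeta')-\mathbb E\big[\varphi_Y(\zeta)\overline{\varphi_Y(\zeta')}\big].$$
The second term is the kernel of $\mathbf S$, and its squared modulus is at most $h(\zeta')$.

Let $\kappa$ be the kernel of $\mathbf R^s-\mathbf R^t$, and put $\Delta=\varphi^s-\varphi^t$. By (1), $\iint|\kappa|^2dw\,dw\le4\delta^2$. Testing against multiplication operators of norm at most one also gives $\int|h^s-h^t|\,dw\le2\delta$. Moreover,
$$|\Delta(\zeta-\zeta')|^2\le3|\kappa(\zeta,\zeta')|^2+3h^s(\zeta')+3h^t(\zeta').$$

Let $\rho\ge2$. Integrate this inequality with respect to Lebesgue measure, over $\zeta'$ in a unit ball centered at distance $\rho$ from the origin and over $|\zeta-\zeta'|\le\rho$. In this region the density of $w$ is at least $e^{-C\rho^2}$, and $h^s(\zeta')\le e^{-c\rho^2}$. We obtain
$$\int_{|z|\le\rho}|\Delta(z)|^2dz\le Ce^{C\rho^2}\delta+Ce^{-c\rho^2}.$$
Since $|\Delta|\le2$ and $w*w$ is Gaussian, a bound of the same form holds for $\int|\Delta|^2d(w*w)$. This integral is the squared Hilbert–Schmidt norm of $(\mathbf R^s+\mathbf S^s)-(\mathbf R^t+\mathbf S^t)$. Taking $\rho^2$ to be a small multiple of $L$ proves (7).

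### D.2. Coordinates

Put $f_j=\sqrt{\pi_j}\,\mu(Q_j)$, so that $\mathbf S^s=\sum_jf_j\otimes f_j$. As a function, $f_j$ is a positive multiple of the density of $\mathcal N(m_j,\Gamma_j)$, where $\Gamma_j=\Sigma_j+\sigma^2I/2$. Adding the same matrix to all covariances preserves their order and condition (3). So no $f_j$ is bounded by a multiple of another.

Call a maximal set of classes with the same covariance a *block*. Choose a direction $u$ such that $u^\top\Gamma^{-1}u$ takes different values on different blocks, and $u^\top\Gamma_j^{-1}m_j$ takes different values within each block. The $f_j$ have different decay rates along $tu$, so they are linearly independent. Fix a finite set $\mathcal X_0\subset\mathbb R^d$ on which they remain linearly independent.

For a target label $y$, write
$$\mu_y=\sum_j\xi_j(y)f_j+r_y,\qquad r_y\perp f_1,\dots,f_K.$$
The $\xi_j$ are uniformly bounded, since $\|\mu_y\|\le1$. Testing (7) against the dual basis of the $f_j$, and against the projection onto their span, gives
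$$\mathbb E\xi_j\xi_l=\mathbf 1_{\{j=l\}}+O(e^{-cL}),\qquad\mathbb E\|r_Y\|^2\le Ce^{-cL}.\tag{8}$$
Also $\mu_y(x)\ge0$ and $|r_y(x)|\le\|r_y\|$. Hence $\sum_j\xi_jf_j(x)\ge-\|r_y\|$ for every $x$.

For a nonempty set $A$ of classes, define
$$|\xi_A|=\sum_{a\in A}|\xi_a|,\qquad f_A=\sum_{a\in A}f_a,\qquad\lambda_{A,x}=\frac{\sum_{a\in A}\xi_af_a(x)}{f_A(x)}.$$
Then $|\lambda_{A,x}|\le|\xi_A|$. For any set $B$ of classes, the preceding lower bound gives
$$\mathbb E\big[|\xi_B|\,\lambda_{A,x}^-\big]\le\frac{Ce^{-cL}}{f_A(x)}+\sum_{j\notin A}\frac{f_j(x)}{f_A(x)}\,\mathbb E\big[|\xi_B||\xi_j|\big].\tag{9}$$

We apply (9) at points $x=x_0+tv$, with $x_0\in\mathcal X_0$, $t\ge1$, and $v$ in a finite set of directions determined by the source. At these points, $1/f_A$ and all the ratios $f_j/f_A$ are at most $Ce^{Ct^2}$.

If $A$ is a block, then $f_a(x_0+tv)$ equals $f_a(x_0)\exp(t\,v^\top\Gamma_a^{-1}m_a)$ times a factor common to all $a\in A$. Linear independence on $\mathcal X_0$ then gives
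$$|\xi_A|\le Ce^{Ct}\sum_{x_0\in\mathcal X_0}|\lambda_{A,x_0+tv}|.\tag{10}$$
For any set $A$ whose ratios $f_a/f_{a'}$ are constant along these lines, (10) holds without the factor $e^{Ct}$.

### D.3. Separating the classes

Let $1\le\Lambda\le L$. We use two definitions.

- Disjoint sets $A,B$ are *separated at level $\Lambda$* if $\mathbb E[|\xi_A||\xi_B|]\le Ce^{-c\Lambda}$.
- A set $A$ is *positive on $B$ at level $\Lambda$* if there are at most $|\mathcal X_0|$ forms $\lambda=\lambda_{A,x}$ such that each satisfies $\mathbb E[|\xi_B|\lambda^-]\le Ce^{-c\Lambda}$, and together they satisfy $|\xi_A|\le Ce^{C\sqrt\Lambda}\sum|\lambda|$.

**Lemma 2.** *If $A$ and $B$ are disjoint and both are positive on $B$ at level $\Lambda$, then they are separated at level $\Lambda$.*

*Proof.* Let $\lambda$ be one of the forms of $A$, and $\lambda'$ one of the forms of $B$. We have
$$(\lambda\lambda')^-\le|\xi_B|\lambda^-+C(\lambda')^-,\qquad\mathbb E(\lambda')^-\le\big(\mathbb E[|\xi_B|(\lambda')^-]\big)^{1/2}.$$
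By (8), $\mathbb E\lambda\lambda'=O(e^{-cL})$. Hence
$$\mathbb E|\lambda\lambda'|=\mathbb E\lambda\lambda'+2\,\mathbb E(\lambda\lambda')^-\le Ce^{-c\Lambda}.$$
Sum over the forms and absorb the factor $e^{C\sqrt\Lambda}$. ∎

**Lemma 3.** *Every two distinct classes are separated at level $L^{2^{-N}}$.*

*Proof.* Process the blocks in increasing order of $u^\top\Gamma^{-1}u$, starting with $\Lambda=L$. Suppose that we have reached the block $B$, and that each class in an earlier block is separated from every other class at level $\Lambda$.

*Phase I: classes whose covariance is not below that of $B$.* Apply (9) with $A=B$ at $x_0+tu$. Classes in later blocks have ratio at most $Ce^{-ct^2}$. Classes in earlier blocks are separated from $B$. So the right side of (9) is at most
$$Ce^{-ct^2}+Ce^{Ct^2-c\Lambda}.\tag{11}$$
Take $t$ to be a small multiple of $\sqrt\Lambda$. By (10), $B$ is positive on $B$ at level $\Lambda$.

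Let $J$ be the union of the later blocks not yet separated from $B$. Suppose that some $l\in J$ has $\Gamma_l\not\preceq\Gamma_B$. Then $v^\top\Gamma_l^{-1}v<v^\top\Gamma_B^{-1}v$ on a nonempty open set of directions. Choose $v$ in this set so that $v^\top\Gamma^{-1}v$ distinguishes all blocks. Let $A\subset J$ be the block that minimizes this quantity.

At $x_0+tv$, the classes of $(B\cup J)\setminus A$ have ratio at most $Ce^{-ct^2}$. All classes outside $B\cup J$ are separated from $B$. So (11) again bounds (9), and $A$ is positive on $B$ at level $\Lambda$. By Lemma 2, we may remove $A$ from $J$.

Repeat this until $\Gamma_l\preceq\Gamma_B$ for every $l\in J$. If now $J=\emptyset$ and $|B|=1$, the block is finished and the level is unchanged. Otherwise the covariance of $B$ is one of the $N$ counted matrices, and we continue.

*Phase II: the remaining classes.* Put $V=B\cup J$ and $\Lambda'=\sqrt\Lambda$. Every class outside $V$ is separated from $B$ at level $\Lambda$. Process the classes $b\in B$ in decreasing order of $u^\top\Gamma_B^{-1}m_b$. Assume inductively that each earlier member of $B$ is separated from every other class at level $\Lambda'$.

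Apply (9) at $tu$, with both sets equal to $\{b\}$. Later members of $B$ and members of $J$ have ratio at most $Ce^{-ct}$. Earlier members of $B$ have ratio at most $Ce^{Ct}$. So the right side of (9) is at most
$$Ce^{-ct}+Ce^{Ct-c\Lambda'}+Ce^{Ct^2-c\Lambda}.\tag{12}$$
Taking $t$ to be a small multiple of $\Lambda'$ shows that $\{b\}$ is positive on $\{b\}$ at level $\Lambda'$.

Let $J_b\subset V\setminus\{b\}$ consist of the classes not yet separated from $b$ at level $\Lambda'$, and suppose that $l\in J_b$. We have $\Gamma_l\preceq\Gamma_b$, yet $f_l/f_b$ is unbounded. So there is $v\in\ker(\Gamma_l^{-1}-\Gamma_b^{-1})$ along which $\log(f_l/f_b)$ is affine with positive slope.

For each $j\in V$, the matrix $\Gamma_j^{-1}-\Gamma_b^{-1}$ is positive semidefinite. Along $x_0+tv$ there are therefore only two possibilities.

- The vector $v$ is not in the kernel of this matrix, and $f_j/f_b\le Ce^{-ct^2}$.
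- The vector $v$ is in the kernel, and $\log(f_j/f_b)$ is affine in $t$, with a slope $\beta_j$ that does not depend on $x_0$.

Among the members of $J_b$ of the second kind, let $A$ be the set of those with the largest slope. This slope is positive, and the ratios within $A$ are constant along the lines.

Apply (9) to $A$, with $\{b\}$ as the second set. The class $b$ and the members of $J_b\setminus A$ have ratio at most $Ce^{-ct}$. The other members of $V\setminus A$ have ratio at most $Ce^{Ct}$ and are separated from $b$ at level $\Lambda'$. Classes outside $V$ are separated from $b$ at level $\Lambda$. Thus (12) bounds (9) again.

By the constant-ratio version of (10), $A$ is positive on $\{b\}$ at level $\Lambda'$. Lemma 2 removes $A$ from $J_b$, and we repeat until $J_b$ is empty.

After Phase II, each member of $B$ is separated from every other class at level $\sqrt\Lambda$. Phase II occurs for at most $N$ blocks, which proves the lemma. ∎

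### D.4. Normalization

Put $\epsilon=\exp(-L^{2^{-N}})$. Let $I(y)$ be an index that maximizes $|\xi_j(y)|$, and put $a(y)=\sqrt{\pi_I}\,\xi_I$. For $j\ne I$ we have $\xi_j^2\le|\xi_j\xi_I|$. So Lemma 3 and (8) give
$$\mathbb E\|\mu_Y-a\,\mu(Q_I)\|\le C\epsilon^{c_0},\qquad\mathbb E[a^2\mathbf 1_{\{I=j\}}]=\pi_j+O(\epsilon^{c_0})\tag{13}$$
for some $c_0>0$.

It remains to show that $a$ is close to one. For $\rho\ge\sigma$, let $\chi(x)=e^{-|x|^2/\rho^2}$. The Fourier formula for the RKHS norm gives
$$\|\chi\|^2_{\mathcal H}=C\rho^{2d}(2\rho^2-\sigma^2)^{-d/2}\le C\rho^d.$$
Also $\int\chi\,dQ_j=1-O(\rho^{-2})$. Hence $a'(y)=\int\chi\,dQ^t_y\in[0,1]$ satisfies
$$\mathbb E|a-a'|\le C\rho^{-2}+C\rho^{d/2}\epsilon^{c_0}.$$
With $\rho=\epsilon^{-c_0/d}$, this is at most $C\epsilon^c$. Summing the second part of (13) over $j$, we get
$$\mathbb E(1-a')\le\mathbb E(1-a'^2)\le C\epsilon^c.$$

Thus $\mathbb E|1-a|\le C\epsilon^c$. By (13),
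$$\mathbb E\|\mu_Y-\mu(Q_I)\|\le C\epsilon^c,\qquad|\mathbb P(I=j)-\pi_j|\le C\epsilon^c.$$
A maximal coupling of $I(Y^t)$ with $Y^s$ gives $\mathcal W\le C\epsilon^c$. For small $\delta$, the factor $C$ is absorbed into the exponent. ∎

## E. Proof of Theorem 3(ii) and (iii)

**The polynomial lower bound.** Replace $Q_1$ by $(1-\alpha)Q_1+\alpha Q_2$. The pair law changes by $O(\alpha)$ in total variation, so (1) and (2) give $d_{\rm CKB}\le C\sqrt\alpha$. For small $\alpha$, the new class is at MMD distance at least $c\alpha$ from every source class. Hence $\omega(\delta)\ge c\delta^2$.

**A general perturbation.** Let $F_j$ be $\sqrt{\pi_j}$ times the density of $Q_j$. For an orthogonal matrix $\mathbf O$ close to the identity, put
$$G_i=\sum_jO_{ij}F_j,\qquad\eta=\sum_i\|G_i^-\|_{L^1}.$$
Define a target whose $i$-th class has density proportional to $G_i^+$ and probability proportional to $\|G_i^+\|_{L^1}^2$. Since $\sum_iG_i\otimes G_i=\sum_jF_j\otimes F_j$, the pair laws differ by $O(\eta)$ in total variation. Therefore
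$$d_{\rm CKB}\le C\sqrt\eta.\tag{14}$$

Suppose that some $G_i$ is nonnegative and that $O_{il}\ge\alpha/2$ for some $l\ne i$. This target class has probability bounded below. By linear independence of the $\mu(Q_j)$, it is at MMD distance at least $c\alpha$ from every source class. Thus
$$\mathcal W\ge c\alpha.\tag{15}$$

**The case $N\ge1$.** Take $j\ne l$ with $\Sigma_j\preceq\Sigma_l$. Then $F_j\le e^{C(1+|x|)}F_l$. Use the rotation
$$G_j=F_j\cos\alpha+F_l\sin\alpha,\qquad G_l=F_l\cos\alpha-F_j\sin\alpha.$$
For small $\alpha$, $G_l$ is negative only where $|x|\ge c\log(1/\alpha)$. So $\eta\le\exp(-c\log^2(1/\alpha))$. Choosing $\log(1/\alpha)$ to be a large multiple of $\sqrt L$ in (14) and (15) proves (ii).

**The extremal source.** On $\mathbb R^{K-1}$, take equally likely classes $0,\dots,K-1$ with densities proportional to $\exp(-2|x|^2+q_m(x))$, where
$$q_0=0,\qquad q_m(x)=\sum_{1\le i<m}x_i^2-x_m\quad(1\le m\le K-1).$$
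These are nondegenerate Gaussians. Their covariances satisfy $\Sigma_0=\Sigma_1\preceq\Sigma_2\preceq\dots\preceq\Sigma_{K-1}$, and $\Sigma_1,\dots,\Sigma_{K-1}$ are distinct. So $N=K-1$.

For $j<m$, the difference $q_j-q_m$ is affine in $x_m$ with slope one. Hence no class is dominated by another. Moreover,
$$q_j-q_m\le x_m+\tfrac14-\sum_{j<i<m}x_i^2.\tag{16}$$

For large $s$, put $s_1=s$, $s_m=s_{m-1}^2/8$ and $\epsilon_m=e^{-s_m}$. Let $\mathbf H$ be the antisymmetric matrix with $H_{jm}=\epsilon_m$ for $j<m$, and set $\mathbf O=e^{\mathbf H}$. For $m\ge1$, every entry in row $m$ or column $m$ of $\mathbf H$ has modulus at most $\epsilon_m$. The exponential series therefore gives
$$O_{ii}\ge\tfrac12,\qquad O_{im}\ge\tfrac12\epsilon_m\ \ (m>i),\qquad|O_{ij}|\le2\epsilon_i\ \ (j<i).$$
In particular $G_0\ge0$, and (15) holds with $\alpha=e^{-s}$.

Suppose that $G_i(x)<0$ for some $i\ge1$. Let $j<i$ maximize $F_j(x)$. Then
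$$F_i(x)\le C\epsilon_iF_j(x),\qquad\epsilon_mF_m(x)\le CF_j(x)\quad(m>i).$$
By (16), these inequalities imply
$$x_i\ge s_i-C,\qquad x_m\ge x_{m-1}^2-s_m-C\quad(m>i).$$
The first gives $x_i\ge s_i/2$. If $x_{m-1}\ge s_{m-1}/2$, the second gives $x_m\ge s_m-C\ge s_m/2$.

Thus every $G_i^-$ is supported in $\{x_{K-1}\ge s_{K-1}/2\}$. Since $s_{K-1}=8(s/8)^{2^{K-2}}$, Gaussian tails yield
$$\eta\le C\exp\big(-cs^{2^{K-1}}\big).$$
Take $s$ to be a large multiple of $L^{2^{1-K}}$. Then (14) gives $d_{\rm CKB}\le\delta$, while (15) gives $\mathcal W\ge ce^{-s}$. This proves (iii). ∎
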